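\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{bem}[thm]{Remark}

\begin{document}

\title{Stable-Set and Coloring bounds based on\\ hereditary classes of exact subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semidefinite bounds of Schrijver and Szegedy for Stable-Set and Coloring can be tightened by requiring exactness on all induced subgraphs from a hereditary class. The exact subgraph hierarchy and the clique inequalities of Pucher and Rendl both have this form. We study the largest factor by which a class improves the bounds on graphs with at most $n$ vertices. For every hereditary class of perfect graphs, and more generally under a linear clique cover condition, there are only three possibilities: the factor is $O(\log n)$, $\Theta(n^{1/3})$ or $n^{1/2-o(1)}$. The last value is already reached by subgraphs without edges. The lower bounds need no cover condition, so every hereditary class gains either $O(\log n)$ or $\Omega(n^{1/3})$. For $2\le k\le n$, the largest factor by which the clique inequalities beat level $k$ of the hierarchy is $\Theta(\min\{n^{1/3},\sqrt{n/k}\})$, and in the other direction it is $k^{1-o(1)}$. Finally, no hereditary class other than the class of all graphs brings the worst-case gap to the stability number or the chromatic number below $n^{1-o(1)}$.
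\end{abstract}

\section{Introduction}

Throughout, $G$ is a simple graph on the vertex set $V$, with stability number $\alpha(G)$ and chromatic number $\chi(G)$. Semidefinite bounds for these two parameters go back to Lov\'asz~\cite{Lov}. Let $\D(G)$ be the cone of positive semidefinite matrices indexed by $V$ which are entrywise nonnegative and vanish on the edges of $G$. The refinements of the Lov\'asz bound due to Schrijver~\cite{Sch} and Szegedy~\cite{Sze} are
\begin{align}
\vartheta^+(G)&=\max\ \trace(X)\colon\ X\in\D(G),\ \ \diag(X)=x,\ \ X-xx^T\succeq0,\label{schr}\\
\vartheta^-(G)&=\min\ t>0\colon\ Y\in\D(G),\ \ \diag(Y)=e,\ \ Y-\tfrac1tJ\succeq0.\label{szeg}
\end{align}
Here $e$ and $J$ are the all-ones vector and matrix.

Adams, Anjos, Rendl and Wiegele~\cite{AARW} proposed to tighten such relaxations by making them exact on induced subgraphs $G_I$. Let $\mathrm{STAB}^2(G)$ be the convex hull of the matrices $ss^T$, where $s$ is the incidence vector of a possibly empty stable set. Let $\mathrm{COL}(G)$ be the convex hull of the matrices $\sum_l s_ls_l^T$, where $s_1,s_2,\dots$ describe a partition of $V$ into any number of stable sets. Exactness on $I\subseteq V$ means that the principal submatrices satisfy
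$$
X_I\in\mathrm{STAB}^2(G_I),\qquad\text{respectively}\qquad Y_I\in\mathrm{COL}(G_I).
$$

We select the subgraphs by their structure. Let $\F$ be a \emph{hereditary class}: it contains the one-vertex graph and is closed under isomorphism and under taking induced subgraphs. We call $I$ an \emph{$\F$-set} if $G_I\in\F$. Requiring exactness on all $\F$-sets in (\ref{schr}) and (\ref{szeg}) gives optimal values $\alpha_\F(G)$ and $\chi_\F(G)$ with
$$
\alpha(G)\le\alpha_\F(G)\le\vartheta^+(G),\qquad \vartheta^-(G)\le\chi_\F(G)\le\chi(G).
$$

Two choices of $\F$ have received particular attention. The graphs with at most $k$ vertices give level $k$ of the exact subgraph hierarchy \cite{AARW,GR}. We denote its values by $\alpha_k(G)$ and $\chi_k(G)$. Pucher and Rendl \cite{PR,PR2} use subgraphs of unbounded size. For disjoint cliques $C,C'$ and $j\notin C$ they add
$$
\sum_{i\in C}X_{i,j}\le x_j,\qquad
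\sum_{i\in C\cup C'}x_i\le1+\sum_{i\in C,\ i'\in C'}X_{i,i'},\qquad
\sum_{i\in C}Y_{i,j}\le1 .
$$
Let $\C$ be the class of graphs whose vertices can be covered by two cliques. It is shown in \cite{PR} that the first two families express exactness on the $\C$-sets. They also arise as products of clique inequalities, see \cite{LS,GLRS}. The third family expresses exactness on the $\C$-sets for Coloring, because a coloring of a graph in $\C$ is a matching in its bipartite complement. So these inequalities lead to $\alpha_\C(G)$ and $\chi_\C(G)$. Pucher and Rendl report good computational results. They observe that $\C$ misses some graphs with stability number two, and they leave the comparison with the hierarchy to future work.

\bigskip

Our aim is to find out which subgraphs are worth making exact, and how much they can achieve. In the spirit of Goemans~\cite{Goe}, we measure a class by its \emph{gains}
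$$
g^+_\F(n):=\max_{|V|\le n}\frac{\vartheta^+(G)}{\alpha_\F(G)},\qquad
g^-_\F(n):=\max_{|V|\le n}\frac{\chi_\F(G)}{\vartheta^-(G)} .
$$
We call $\F$ \emph{tame} if there is a constant $\kappa\ge1$ such that, in every $F\in\F$, the non-neighbors of each vertex can be covered by at most $\kappa\,\alpha(F)$ cliques. Examples are all hereditary classes of perfect graphs or of graphs with bounded chromatic number, the graphs covered by a fixed number of cliques, and the graphs with stability number at most two.

Our main result, Theorem~\ref{main}, says that tame classes fall into three types.
\begin{center}
\begin{tabular}{l|c|c}
\hline
graphs in $\F$ & $g^+_\F(n)$ & $g^-_\F(n)$\\
\hline
complements of bounded degree & $O(\log n)$ & $O(1)$\\
complements of unbounded degree, $\alpha$ bounded & $\Theta(n^{1/3})$ & $\Theta(n^{1/3})$\\
$\alpha$ unbounded & $n^{1/2-o(1)}$ & $n^{1/2-o(1)}$\\
\hline
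\end{tabular}
\end{center}
The first line and the lower bounds hold for all hereditary classes. Polynomial gains thus have exactly two minimal sources. One is a clique together with an isolated vertex, a case covered by the inequalities of \cite{PR}. The other is a subgraph without any edges, and it gains as much, up to $n^{o(1)}$, as all perfect subgraphs together.

We also answer the two questions arising from \cite{PR}. On every graph, exactness on all subgraphs with stability number two improves the clique bounds by a factor of at most four (Theorem~\ref{collapse}). For $2\le k\le n$, the largest advantage of the clique bounds over level $k$ is $\Theta(\min\{n^{1/3},\sqrt{n/k}\})$, and the largest advantage of level $k$ over them is $k^{1-o(1)}$ (Theorem~\ref{compare}).

Finally, Theorem~\ref{barrier} marks the limit of the whole approach. There is one sequence of graphs on which every hereditary class, except the class of all graphs, leaves a gap of $n^{1-o(1)}$ for both problems. All these results concern the strength of the bounds and say nothing about the cost of computing them.

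\medskip

The closest earlier work is the following. Feige~\cite{Fei} proved a gap of $n^{1-o(1)}$ for the Lov\'asz bound. Tulsiani~\cite{Tul} obtained such a gap for a subpolynomial number of Lasserre levels, which covers exactness on subgraphs of that order for Stable-Set. Gaar and Pucher~\cite{GP} showed that on Paley graphs the exact subgraph hierarchy stays at the Lov\'asz bound up to a threshold level. The exponent $1/3$ is known from graphs with stability number two, where the largest Lov\'asz number is $\Theta(n^{1/3})$ by Kashin and Konyagin~\cite{KK} and Alon~\cite{Alo}, see also \cite{AK}. For the middle line of the table we use Alon's graphs and the Cauchy--Schwarz estimate familiar from that problem. The nearly orthogonal vectors of Alon and Szegedy~\cite{AS} are an ingredient of our other main constructions.

\medskip

Some further notation will be needed. The identity matrix is $\Id$, with columns $e_i$. We write $A\circ B$ for the entrywise product, $\|A\|$ for the spectral norm, and $x(I)=\sum_{i\in I}x_i$. A vertex does not count as its own non-neighbor. The letter $\F$ always stands for a hereditary class.

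\section{Estimates for $\alpha_\F(G)$ and $\chi_\F(G)$}

Both problems can be handled by means of the ratio
$$
\rho(Z):=\frac{\langle J,Z\rangle}{\trace(Z)},\qquad 0\ne Z\in\D(G).
$$
We call $Z$ \emph{weakly exact} on $I$ if $Z_I$ is a nonnegative combination of matrices $ss^T$, where the $s$ are stable set vectors of $G_I$. Both kinds of exactness imply weak exactness. If $C$ is a clique, $j\notin C$, and $Z$ is weakly exact on $C\cup\{j\}$, then
\begin{align}
\sum_{i\in C}Z_{i,j}\le Z_{j,j},\label{cl}
\end{align}
because this holds for each $ss^T$. The first lemma will be used to show that a class is strong.

\begin{lem}\label{strong}
Suppose that $\rho(Z)\le\beta$ for every nonzero $Z\in\D(G)$ which is weakly exact on all $\F$-sets. Then $\alpha_\F(G)\le\beta$ and $\chi_\F(G)\ge|V|/\beta$. If $G\in\F$, the assumption holds with $\beta=\alpha(G)$.
\end{lem}
\begin{proof}
A nonzero feasible $X$ has $\rho(X)\ge\trace(X)$, and a feasible pair $(Y,t)$ has $\rho(Y)\ge|V|/t$. The last claim follows from $\langle J,ss^T\rangle\le\alpha(G)\trace(ss^T)$.
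\end{proof}

To show that a class is weak, we have to construct exact solutions. We say that $Z\in\D(G)$ is \emph{$\lambda$-light on $\F$}, for $\lambda\ge0$, if
$$
\sum_{i\in I\setminus\{j\}}Z_{i,j}\le\lambda Z_{j,j}\qquad\text{for every $\F$-set $I$ and every $j\in I$.}
$$
The next two lemmas turn a light matrix into an exact one.

\begin{lem}\label{lightS}
If $0\ne Z\in\D(G)$ is $\lambda$-light on $\F$, then $\alpha_\F(G)\ge\dfrac{\rho(Z)}{2(\lambda+1)}$.
\end{lem}
\begin{proof}
If $\rho(Z)\le2(\lambda+1)$, the solution $e_1e_1^T$ will do. Otherwise set $\mu=(\rho(Z)-1)/2>0$ and $\tau=\mu+1$.

We first make the row sums proportional to the diagonal. For $U\subseteq V$ and $j\in U$ let
$$
r_j(U)=\sum_{i\in U\setminus\{j\}}Z_{i,j},\qquad
\Phi(U)=\sum_{j\in U}\big(r_j(U)-2\mu Z_{j,j}\big).
$$
We start with $U=\{j\colon Z_{j,j}>0\}$, so that $\Phi(U)=0$. As long as some $j\in U$ has $r_j(U)<\mu Z_{j,j}$, we delete it. This increases $\Phi$ by $2\mu Z_{j,j}-2r_j(U)>0$. Since $\Phi(\emptyset)=0$, we end with a nonempty set $U$.

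Now set the rows and columns outside $U$ to zero, raise the diagonal entry of each $j\in U$ to $r_j(U)/\mu$, and scale the trace to $\tau$. The resulting matrix $X$ lies in $\D(G)$, is $\lambda$-light on $\F$, and satisfies $Xe=\tau x$ with $x=\diag(X)$. For every vector $v$ we get
\begin{align}
\tau^2(v^Tx)^2=(v^TXe)^2\le(v^TXv)(e^TXe)=\tau^2\,v^TXv,\label{cs}
\end{align}
so $X\succeq xx^T$. Hence every $\F$-set $I$ has $x(I)^2\le\langle J,X_I\rangle\le(\lambda+1)x(I)$, that is, $x(I)\le\lambda+1$.

Next we lower the trace to $\sigma=\tau/(\lambda+1)>1$. We use the transformation by which Pucher and Rendl \cite[Section 3]{PR} prove monotonicity of their relaxation. Let
$$
X'=aX+\Big(\frac\sigma\tau-a\Big)\Diag(x),\qquad a=\frac{\sigma(\sigma-1)}{\tau(\tau-1)}\le\Big(\frac{\sigma}{\tau}\Big)^2 .
$$
Then $X'\in\D(G)$ has diagonal $x'=x/(\lambda+1)$ and trace $\sigma$, and $X'e=\sigma x'$. As in (\ref{cs}) it follows that $X'\succeq x'x'^T$. For an $\F$-set $I$ and $j\in I$ we have
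$$
x'(I)\le1,\qquad \sum_{i\in I\setminus\{j\}}X'_{i,j}\le a\lambda x_j\le x'_j .
$$
So in the representation
$$
X'_I=\sum_{\substack{i,j\in I\\ i<j}}X'_{i,j}(e_i+e_j)(e_i+e_j)^T+\sum_{j\in I}\Big(x'_j-\sum_{i\in I\setminus\{j\}}X'_{i,j}\Big)e_je_j^T
$$
the coefficients are nonnegative, vanish on edges, and sum to at most $x'(I)\le1$. We put the remaining weight on the empty set and obtain $X'_I\in\mathrm{STAB}^2(G_I)$. Thus $\alpha_\F(G)\ge\sigma\ge\rho(Z)/(2\lambda+2)$.
\end{proof}

\begin{lem}\label{lightC}
If $Z\in\D(G)$ is $\lambda$-light on $\F$, $\diag(Z)=e$ and $Z\succeq\frac1tJ$ with $t>0$, then $\chi_\F(G)\le2(\lambda+1)t$.
\end{lem}
\begin{proof}
Let $\delta=1/(2\lambda+2)$ and $Y=\delta Z+(1-\delta)\Id$. Then $(Y,t/\delta)$ is feasible for (\ref{szeg}). On an $\F$-set $I$, the off-diagonal entries of $Y$ are nonnegative weights on the edges of the complement of $G_I$. They sum to at most $1/2$ at each vertex. So an odd set of $p\ge3$ vertices contains weight at most $p/4\le(p-1)/2$. By Edmonds' description of the matching polytope~\cite{Edm}, the weights form a convex combination of matchings. Each of these matchings, completed by singletons, is a coloring of $G_I$. Therefore $Y_I\in\mathrm{COL}(G_I)$.
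\end{proof}

\begin{bem}
The relaxation $Q(t)$ of \cite{PR} contains the additional constraint $Xe=\trace(X)\,x$. Adding it gives a bound between $\alpha(G)$ and $\alpha_\F(G)$. The solutions constructed in Lemma~\ref{lightS} satisfy this constraint, and all our lower estimates for $\alpha_\F(G)$ come from that lemma or from $\alpha(G)$. So every result below also holds for the bounds based on $Q(t)$.
\end{bem}

Light matrices can be obtained from orthogonal representations, by the squaring argument of Lov\'asz~\cite{Lov}.

\begin{lem}\label{square}
Let $w_v\in\R^d$, $v\in V$, be unit vectors such that adjacent vertices receive orthogonal vectors, and let $Z_{u,v}=(w_u^Tw_v)^2$. Then $Z\in\D(G)$, $\diag(Z)=e$, $Z\succeq\frac1dJ$ and $\rho(Z)\ge|V|/d$. Moreover,
$$
\alpha_\C(G)\ge\frac{|V|}{4d},\qquad \chi_\C(G)\le4d .
$$
\end{lem}
\begin{proof}
For $c\in\R^V$ let $W=\sum_vc_vw_vw_v^T$. Then
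$$
c^TZc=\trace(W^2)\ge\trace(W)^2/d=(e^Tc)^2/d,
$$
which gives the claims about $Z$. The vectors of a clique are orthonormal, so (\ref{cl}) holds by Bessel's inequality. In a $\C$-set the non-neighbors of a vertex form a clique. Hence $Z$ is $1$-light on $\C$, and Lemmas~\ref{lightS} and~\ref{lightC} apply.
\end{proof}

Alon and Szegedy~\cite{AS} proved that there is a constant $c>0$ with the following property. For all sufficiently large $a$ and all $d\ge a$, there are at least $d^{\,c\log a/\log\log a}$ nonzero vectors in $\R^d$ such that any $a+1$ of them include an orthogonal pair. We will mostly use the case $a=d$, in this form.

\begin{lem}[\cite{AS}]\label{AS}
There is a function $d(m)=m^{o(1)}$ such that, for every $m$, there are unit vectors $w_1,\dots,w_m\in\R^{d(m)}$ of which any $d(m)+1$ include an orthogonal pair.
\end{lem}

\section{Strengthening by cliques}

We call a graph \emph{locally $r$-coverable} if the non-neighbors of each vertex can be covered by at most $r$ cliques. The graphs with stability number at most two, among them all graphs in $\C$, are locally $1$-coverable. A graph covered by $r$ cliques is locally $(r-1)$-coverable. We first show that such subgraphs add little to the inequalities of \cite{PR}.

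\begin{thm}\label{collapse}
If all graphs in $\F$ are locally $r$-coverable, then every graph $G$ satisfies
$$
\alpha_\F(G)\ge\frac{\alpha_\C(G)}{2(r+1)},\qquad \chi_\F(G)\le2(r+1)\chi_\C(G).
$$
\end{thm}
\begin{proof}
Optimal matrices for $\alpha_\C(G)$ and $\chi_\C(G)$ satisfy (\ref{cl}) for all cliques and vanish on edges. So they are $r$-light on $\F$, and we apply Lemmas~\ref{lightS} and~\ref{lightC}.
\end{proof}

Next we compare with the unstrengthened bounds. Let $G$ have at most $n$ vertices and let $X$ be feasible for (\ref{schr}) with trace $t>0$. For $W\subseteq V$, let $X[W]$ arise from $X$ by setting the rows and columns outside $W$ to zero. From $X\succeq xx^T$ we get
\begin{align}
x(C)\le1\ \text{ for every clique $C$},\qquad \rho(X[W])\ge x(W)\ \text{ if }x(W)>0.\label{basic}
\end{align}
We will discard the vertices of small weight and keep only
\begin{align}
U:=\{j\colon x_j\ge t/(2n)\},\qquad\text{for which}\quad x(U)\ge t/2 .\label{U}
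\end{align}
Similarly, if $(Y,t)$ is feasible for (\ref{szeg}), then every clique has $|C|=\langle J,Y_C\rangle\ge|C|^2/t$, so $|C|\le t$.

\begin{lem}\label{cliques}
Let $G$ have at most $n$ vertices, let $r\ge1$, and suppose that $G_I$ is locally $r$-coverable for every $\F$-set $I$. Then
$$
\frac{\vartheta^+(G)}{\alpha_\F(G)}\le10r\sqrt{\frac n{\vartheta^+(G)}},\qquad
\frac{\chi_\F(G)}{\vartheta^-(G)}\le4r\sqrt{\vartheta^-(G)} .
$$
In particular, both ratios are at most $(100r^2n)^{1/3}$.
\end{lem}
\begin{proof}
For $Z\in\D(G)$, a clique $C$ and a vertex $j$, the Cauchy--Schwarz inequality gives
$$
\sum_{i\in C}Z_{i,j}\le\sqrt{Z_{j,j}\langle J,Z_C\rangle}=\sqrt{Z_{j,j}\trace(Z_C)} .
$$
Let $X$ be optimal for (\ref{schr}), $t=\vartheta^+(G)$, and $Z=X[U]$. For $j\in U$ the right-hand side is at most $\sqrt{x_j}\le x_j\sqrt{2n/t}$. So $Z$ is $r\sqrt{2n/t}$-light on $\F$, and $\rho(Z)\ge t/2$. By Lemma~\ref{lightS} and $t\le n$, the first ratio is at most $4(1+r\sqrt{2n/t})\le10r\sqrt{n/t}$. It is also at most $t$, so its cube is at most $100r^2n$.

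Now let $Z$ be optimal for (\ref{szeg}) and $t=\vartheta^-(G)$. The right-hand side is at most $\sqrt t$, so $Z$ is $r\sqrt t$-light on $\F$. By Lemma~\ref{lightC}, the second ratio is at most $2(1+r\sqrt t)\le4r\sqrt t$. It is also at most $n/t$, so its cube is at most $16r^2n$.
\end{proof}

For the matching examples we use the following result of Alon~\cite{Alo}. Let $u=2^h$, where $h\ge2$ is not divisible by $3$. Then there is a triangle-free Cayley graph $T_u$ of $\mathbb{Z}_2^{3h}$ with $u^3$ vertices, degree at least $u^2/8$, and smallest eigenvalue at least $-11u$. We set
$$
\gamma(n,k):=\min\big\{n^{1/3},\sqrt{n/k}\big\}.
$$

\begin{lem}\label{alon}
There is an absolute constant $c>0$ with the following property. Let $2\le k\le n$, and let $\F$ contain all graphs which consist of a clique and an isolated vertex. Then there is a graph $G$ with at most $n$ vertices such that $\alpha_\F(G)=\alpha(G)$, $\chi_\F(G)=\chi(G)$, and
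$$
\frac{\alpha_k(G)}{\alpha(G)}\ge c\,\gamma(n,k),\qquad \frac{\chi(G)}{\chi_k(G)}\ge c\,\gamma(n,k).
$$
\end{lem}
\begin{proof}
Write $\gamma=\gamma(n,k)$. If $\gamma<4$, a single vertex will do. Otherwise we choose an admissible $u$ with $\gamma/4<u\le\gamma$ and set $b=\lfloor n/u^3\rfloor\ge n/(2u^3)$. Replace each vertex of $T_u$ by $b$ nonadjacent copies and each edge by a complete bipartite graph. The resulting graph $T$ has $N=u^3b\le n$ vertices. It is triangle-free and regular of degree at least $u^2b/8$, and its adjacency matrix $A$ has smallest eigenvalue at least $-11ub$. Any generator of $T_u$ yields a perfect matching of $T$. Let $G$ be the complement of $T$. Then $\alpha(G)=2$ and $\chi(G)=N/2$.

The non-neighbors of a vertex $j$ in $G$ form a clique, so together with $j$ they form an $\F$-set. By (\ref{cl}), a matrix $Z$ as in Lemma~\ref{strong} has row sums at most $2Z_{j,j}$. That lemma, with $\beta=2$, gives $\alpha_\F(G)=2$ and $\chi_\F(G)=N/2$.

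On the other hand, $Z=\Id+A/(11ub)$ lies in $\D(G)$ and has constant row sums $\rho=\rho(Z)\ge u/88$. Hence $Z\succeq\frac\rho NJ$. Since $11ub\ge n/u^2\ge k$, the matrix $Z$ is $1$-light on the class of graphs with at most $k$ vertices. Lemmas~\ref{lightS} and~\ref{lightC} give $\alpha_k(G)\ge\rho/4$ and $\chi_k(G)\le4N/\rho$. So both ratios are at least $\rho/8\ge\gamma/2816$.
\end{proof}

This allows us to compare the clique inequalities with the hierarchy in both directions.

\begin{thm}\label{compare}
Let $2\le k\le n$, and let all maxima range over the graphs with at most $n$ vertices.
\begin{itemize}
\item[(a)] Both $\max\alpha_k(G)/\alpha_\C(G)$ and $\max\chi_\C(G)/\chi_k(G)$ are $\Theta(\gamma(n,k))$, with absolute constants.
\item[(b)] Both $\max\alpha_\C(G)/\alpha_k(G)$ and $\max\chi_k(G)/\chi_\C(G)$ lie between $k^{1-o(1)}$ and $2k$, where $o(1)$ refers to $k\to\infty$.
\end{itemize}
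\end{thm}
\begin{proof}
(a) The lower bounds are Lemma~\ref{alon}, and the upper bound $O(n^{1/3})$ follows from Lemma~\ref{cliques} with $r=1$. It remains to prove the upper bound $O(\sqrt{n/k})$. If $Z$ is weakly exact on all sets of at most $k$ vertices, we can split a clique $C$ into parts of size at most $k-1$ and apply (\ref{cl}) to each of them. For $j\notin C$ this gives
$$
\sum_{i\in C}Z_{i,j}\le\big(1+2|C|/k\big)Z_{j,j}.
$$

Let $X$ be optimal for $t=\alpha_k(G)$. By (\ref{basic}) and (\ref{U}), cliques inside $U$ have at most $2n/t$ vertices. So $X[U]$ is $(1+4n/(tk))$-light on $\C$, and Lemma~\ref{lightS} yields
$$
\frac{\alpha_k(G)}{\alpha_\C(G)}\le\min\Big\{t,\ 8+\frac{16n}{tk}\Big\}\le8+4\sqrt{n/k}.
$$
An optimal matrix for $t=\chi_k(G)$ is $(1+2t/k)$-light on $\C$, and Lemma~\ref{lightC} yields
$$
\frac{\chi_\C(G)}{\chi_k(G)}\le\min\Big\{\frac nt,\ 4+\frac{4t}k\Big\}\le4+2\sqrt{n/k}.
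$$

(b) The upper bound is Theorem~\ref{collapse} with $r=k-1$. For the lower bound, take $k$ vectors from Lemma~\ref{AS} as vertices and join the orthogonal pairs. This graph has $\alpha(G)\le d(k)$. By Lemmas~\ref{strong} and~\ref{square}, both ratios are at least $k/(4d(k)^2)$.
\end{proof}

\section{Strengthening by stable sets}

We now require exactness only on subgraphs without edges. Such a constraint sees no edge of $G$, so it is not obvious that it can help much. The idea is to start from an orthogonality graph on the points of an affine plane and to delete all edges along the lines of half of the directions. These lines become stable sets. A spectral estimate shows that every matrix in $\D(G)$ is still small, on average, on the deleted edges. Exactness on the lines can then be used as if the edges were still there.

Let $q$ be an odd prime and $V=\mathbb{F}_q^2$. We split the $q+1$ directions of the plane into two sets $D^+$ and $D^-$, each of size $h=(q+1)/2$. For a direction $\delta$, let $P_\delta$ be the 0-1 matrix whose entry $(u,v)$ is one exactly if $u$ and $v$ lie on a common line of direction $\delta$. This includes $u=v$. The matrix
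$$
B:=\sum_{\delta\in D^+}P_\delta-\sum_{\delta\in D^-}P_\delta
$$
has zero diagonal. For $u\ne v$, its entry is $+1$ or $-1$ according to the direction of the line through $u$ and $v$.

\begin{lem}\label{plane}
We have $P_\delta\succeq\frac1qJ$ for all $\delta$, and $\|B\|=q$.
\end{lem}
\begin{proof}
We have $P_\delta^2=qP_\delta$ and $P_\delta J=qJ$. Nonparallel lines meet in one point, so $P_\delta P_{\delta'}=J$ for $\delta\ne\delta'$. Hence the matrices $\Pi_\delta=P_\delta/q-J/q^2$ are nonzero orthogonal projections with mutually orthogonal ranges. Both claims follow, since $|D^+|=|D^-|$ gives $B=q\big(\sum_{D^+}\Pi_\delta-\sum_{D^-}\Pi_\delta\big)$.
\end{proof}

Take $w_1,\dots,w_q\in\R^d$ from Lemma~\ref{AS}, with $d=d(q)$. A labeling $\varphi\colon V\to\{1,\dots,q\}$ defines a 0-1 matrix $H$ with zero diagonal, where $H_{u,v}=1$ exactly if $w_{\varphi(u)}\perp w_{\varphi(v)}$. We need a labeling for which $B\circ H$ has almost as small a norm as $B$.

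For this we use a standard decoupling argument and the matrix Chernoff inequality \cite[Theorem 5.1.1]{Tro}. The latter implies that independent random positive semidefinite matrices $W_i$ of order $p$ with $\|W_i\|\le L$ satisfy
\begin{align}
\E\Big\|\sum_iW_i\Big\|\le2\Big\|\sum_i\E W_i\Big\|+L\ln p.\label{chernoff}
\end{align}

\begin{lem}\label{label}
For all sufficiently large $q$ there is a labeling such that no label occurs more than $\ln q$ times on any line, and $\|B\circ H\|\le16q\sqrt{\ln q}$.
\end{lem}
\begin{proof}
We choose the labels independently and uniformly. Let $l=\lceil\ln q\rceil$. A given label occurs at least $l$ times on a given line with probability at most $\binom qlq^{-l}\le1/l!$. There are $q^2(q+1)$ pairs of a line and a label, and $l!$ grows faster than any power of $q$. So the first property holds with probability $1-o(1)$.

Let $M=B\circ H$. For $T\subseteq V$, let $M^{(T)}$ and $B^{(T)}$ be the submatrices with rows in $T$ and columns in $V\setminus T$. The diagonal of $M$ is zero. Therefore $M$ is four times the average, over all $T$, of the matrices $M^{(T)}$ padded with zeros, and
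$$
\E\|M\|\le4\max_T\E\|M^{(T)}\| .
$$

Fix $\emptyset\ne T\ne V$ and condition on the labels outside $T$. The rows $m_u^T$, $u\in T$, of $M^{(T)}$ are then independent, and $\|m_um_u^T\|\le q^2$. Moreover,
$$
\sum_{u\in T}\E\,m_um_u^T=\big((B^{(T)})^TB^{(T)}\big)\circ R,
$$
where $R_{v,v'}$ is the fraction of the indices $i$ for which $w_i$ is orthogonal to both $w_{\varphi(v)}$ and $w_{\varphi(v')}$. The matrix $R$ is an average of outer products of 0-1 vectors. So it is positive semidefinite with diagonal entries at most one. By Lemma~\ref{plane} we have $(B^{(T)})^TB^{(T)}\preceq q^2\Id$, and the Schur product theorem gives
$$
\big((B^{(T)})^TB^{(T)}\big)\circ R\preceq q^2\,\Id\circ R\preceq q^2\Id .
$$
Now (\ref{chernoff}) yields $\E\|M^{(T)}\|^2\le2q^2+2q^2\ln q\le4q^2\ln q$. It follows that $\E\|M\|\le8q\sqrt{\ln q}$. By Markov's inequality, the second property holds with probability at least $1/2$.
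\end{proof}

The resulting graphs give a large gain, even over the clique bounds.

\begin{thm}\label{stable}
Let $\F$ contain all graphs without edges. For every $n$ there is a graph $G$ with at most $n$ vertices such that
$$
\frac{\alpha_\C(G)}{\alpha_\F(G)}\ge n^{1/2-o(1)},\qquad \frac{\chi_\F(G)}{\chi_\C(G)}\ge n^{1/2-o(1)} .
$$
\end{thm}
\begin{proof}
We may assume that $n$ is large. Choose a prime $q$ with $\sqrt n/2\le q\le\sqrt n$ and a labeling as in Lemma~\ref{label}. Let $G$ be the graph on $V=\mathbb{F}_q^2$ in which $u$ and $v$ are adjacent exactly if
$$
H_{u,v}=1\quad\text{and}\quad B_{u,v}=-1 .
$$
Adjacent vertices carry orthogonal vectors. By Lemma~\ref{square}, $\alpha_\C(G)\ge q^2/(4d)$ and $\chi_\C(G)\le4d$.

Let $0\ne Z\in\D(G)$ be weakly exact on all $\F$-sets, and let $\ell$ be a line with direction in $D^+$. Then $\ell$ is stable in $G$, so $Z_\ell$ is a nonnegative combination of matrices $ss^T$ with $s\in\{0,1\}^\ell$.

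Consider the auxiliary graph on $\ell$ with adjacency matrix $H_\ell$. A stable set in it uses at most $d$ different labels, each at most $\ln q$ times. So its stability number is at most $a:=d\ln q$. Tur\'an's theorem, applied to the support of $s$, gives
$$
(e^Ts)^2\le a\,(e^Ts+s^TH_\ell s)\qquad\text{for all }s\in\{0,1\}^\ell .
$$
Consequently $\langle J,Z_\ell\rangle\le a\big(\trace(Z_\ell)+\langle H_\ell,Z_\ell\rangle\big)$.

We sum this over all lines with direction in $D^+$. Each point lies on $h$ of them. Two distinct points $u,v$ lie on one of them if $B_{u,v}=1$, and on none otherwise. With Lemma~\ref{plane} we obtain
$$
\frac hq\langle J,Z\rangle\le\sum_{\delta\in D^+}\langle P_\delta,Z\rangle
\le a\Big(h\trace(Z)+\sum_{(u,v)\colon B_{u,v}=1}H_{u,v}Z_{u,v}\Big).
$$
If $B_{u,v}=-1$, then $H_{u,v}Z_{u,v}=0$, because $Z$ vanishes on the edges of $G$. So the last sum equals $\langle B\circ H,Z\rangle$, which is at most $\|B\circ H\|\trace(Z)$. Since $q/h\le2$, we arrive at
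$$
\rho(Z)\le a\big(q+2\|B\circ H\|\big)\le33\,dq(\ln q)^{3/2}=:\beta .
$$
By Lemma~\ref{strong}, $\alpha_\F(G)\le\beta$ and $\chi_\F(G)\ge q^2/\beta$. Both ratios are therefore at least
$$
\frac{q^2}{4d\beta}=\frac{q}{132\,d^2(\ln q)^{3/2}}=n^{1/2-o(1)},
$$
as claimed.
\end{proof}

\section{Strengthening by arbitrary hereditary classes}

We now combine the two previous sections. For Coloring we need one more lemma, which allows us to remove large stable sets.

\begin{lem}\label{split}
Let $V$ be partitioned into a set $W$ and stable sets $S_1,\dots,S_p$. Then $\chi_\F(G)\le\chi_\F(G_W)+p$, where the first term on the right is zero if $W=\emptyset$.
\end{lem}
\begin{proof}
The case $W=\emptyset$ is clear. Otherwise let $Y'$ be optimal for $t=\chi_\F(G_W)$. Let $Y$ be block diagonal, with the block $Y'$ on $W$ and an all-ones block on each $S_i$. By the Cauchy--Schwarz inequality,
$$
v^TYv\ge\frac{v(W)^2}t+\sum_{i=1}^pv(S_i)^2\ge\frac{(e^Tv)^2}{t+p}\qquad\text{for all }v.
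$$
If $I$ is an $\F$-set which meets $W$, then $I\cap W$ is an $\F$-set as well. So $Y'_{I\cap W}$ is a convex combination of coloring matrices. Adding the color classes $I\cap S_i$ to each of these colorings shows that $Y_I\in\mathrm{COL}(G_I)$. If $I$ misses $W$, then $Y_I$ is itself a coloring matrix.
\end{proof}

\begin{thm}\label{main}
Every hereditary class $\F$ falls into exactly one of the following cases. The implied constants may depend on $\F$.
\begin{itemize}
\item[(i)] The complements of the graphs in $\F$ have bounded degree. Then $g^+_\F(n)=O(\log n)$ and $g^-_\F(n)=O(1)$.
\item[(ii)] The complements have unbounded degree, and the stability number is bounded on $\F$. Then both gains are $\Omega(n^{1/3})$. If $\F$ is tame, both are $\Theta(n^{1/3})$.
\item[(iii)] The stability number is unbounded on $\F$. Then both gains are at least $n^{1/2-o(1)}$. If $\F$ is tame, both are $O(\sqrt n)$.
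\end{itemize}
\end{thm}
\begin{proof}
In case (i) the stability number is bounded, so the cases are exhaustive and exclude each other. Let $G$ have at most $n$ vertices.

(i) Let $\Delta$ bound the degrees of the complements. An optimal matrix for (\ref{szeg}) has entries at most one, so it is $\Delta$-light on $\F$. Lemma~\ref{lightC} gives $g^-_\F(n)\le2(\Delta+1)$.

Let $X$ be optimal for (\ref{schr}), with trace $t\ge1$. On the set $U$ from (\ref{U}) we have $1/(2n)\le x_j\le1$. We split $U$ into at most $\log_2(4n)$ parts, on each of which the values $x_j$ differ by a factor of at most two. One part $W$ has $x(W)\ge t/(2\log_2(4n))$. For $i,j\in W$ we have $X_{i,j}\le\sqrt{x_ix_j}\le2x_j$, so $X[W]$ is $2\Delta$-light on $\F$. By (\ref{basic}) and Lemma~\ref{lightS}, $g^+_\F(n)\le4(2\Delta+1)\log_2(4n)$.

(ii) There are graphs in $\F$ in which some vertex has arbitrarily many non-neighbors. As the stability number is bounded, Ramsey's theorem gives arbitrarily large cliques among these non-neighbors. By heredity, $\F$ contains every graph which consists of a clique and an isolated vertex. The lower bounds now follow from Lemma~\ref{alon} with $k=2$. If $\F$ is tame, its graphs are locally $r$-coverable for a constant $r$, and Lemma~\ref{cliques} gives the upper bounds.

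(iii) By heredity, $\F$ contains all graphs without edges. So Theorem~\ref{stable} gives the lower bounds. Now let $\F$ be tame with constant $\kappa$.

For Stable-Set let $t=\vartheta^+(G)$. The ratio $t/\alpha_\F(G)$ is at most $t/\alpha(G)$. By Lemma~\ref{cliques} with $r=\kappa\,\alpha(G)$, it is also at most $10\kappa\,\alpha(G)\sqrt{n/t}$. Multiplying the two estimates shows that its square is at most $10\kappa\sqrt{nt}\le10\kappa n$.

For Coloring let $t=\vartheta^-(G)$ and $a=\sqrt{n/t}\ge1$. We remove stable sets with at least $a$ vertices as long as possible. This takes at most $n/a=\sqrt{nt}$ steps. If the remaining set $W$ is nonempty, then $\alpha(G_W)<a$ and $\vartheta^-(G_W)\le t$, and Lemma~\ref{cliques} applies to $G_W$ with $r=\kappa a$. In either case Lemma~\ref{split} gives
$$
\chi_\F(G)\le4\kappa a\,t^{3/2}+\sqrt{nt}\le(4\kappa+1)\,t\sqrt n ,
$$
which completes the proof.
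\end{proof}

\begin{bem}\label{wild}
The upper bounds in (ii) and (iii) need some assumption like tameness. Given $\varepsilon>0$, the theorem of Alon and Szegedy provides a constant $a$ and, for all large $n$, an orthogonality graph with $n$ vertices, stability number at most $a$, and dimension at most $n^{\varepsilon/2}$. By Lemmas~\ref{strong} and~\ref{square}, every class which contains all graphs with stability number at most $a$ has both gains at least $n^{1-\varepsilon}$ for large $n$.
\end{bem}

So far we have looked at the graphs on which a class helps most. We finally construct graphs on which no class helps much, apart from the class of all graphs. In these graphs every moderately large vertex set induces every small graph.

\begin{lem}\label{universal}
There are functions $f(n)\to\infty$ and $s(n)=n^{o(1)}$, and graphs $G_n$ with $n$ vertices, with the following properties for all $n\ge2$. The graph $G_n$ satisfies the assumption of Lemma~\ref{square} with $d=d(n)$, and every set of $s(n)$ vertices of $G_n$ contains an induced copy of every graph with $f(n)$ vertices.
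\end{lem}
\begin{proof}
Let $\Gamma$ be the orthogonality graph of $n$ vectors from Lemma~\ref{AS}, so that $\alpha(\Gamma)\le d=d(n)$. We let $f=f(n)\ge2$ tend to infinity so slowly that
$$
R:=(d+1)^f\qquad\text{and}\qquad s:=\big\lceil6Rf^22^{f^2}\ln n\big\rceil
$$
are $n^{o(1)}$. The Ramsey number for a clique of size $f$ versus a stable set of size $d+1$ is at most $\binom{d+f-1}{f-1}\le R$. So any $R$ vertices of $\Gamma$ contain a clique of size $f$.

Let $S$ be a set of $s$ vertices, and take a maximal family of edge-disjoint $f$-cliques of $\Gamma$ inside $S$. By maximality, any $R$ vertices of $S$ span an edge which is used by the family. By Tur\'an's theorem, at least $(s^2/R-s)/2\ge s^2/(4R)$ edges are used. Hence the family has at least $s^2/(2Rf^2)$ members.

We obtain $G_n$ by keeping each edge of $\Gamma$ independently with probability $1/2$. Fix a graph $F$ with $f$ vertices. The members of the family turn into induced copies of $F$ independently, each with probability at least $2^{-f^2}$. So $S$ contains no induced copy of $F$ with probability at most
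$$
\exp\Big(-\frac{s^2}{2Rf^22^{f^2}}\Big)\le n^{-3s}.
$$
There are at most $n^s2^{f^2}\le n^{2s}$ pairs $(S,F)$, so a suitable outcome exists.
\end{proof}

Let $\F^k$ be the hereditary class of graphs whose vertices can be covered by $k$ induced subgraphs from $\F$. It contains $\F$ and all graphs with at most $k$ vertices. Thus $\F^k$ is at least as strong as $\F$ combined with level $k$ of the hierarchy.

\begin{thm}\label{barrier}
There is a sequence $\varepsilon_n\to0$ such that the following holds for the graphs $G_n$. If $\F$ is a hereditary class other than the class of all graphs, then for all $n\ge n_0(\F)$ and all $k\ge1$,
$$
\frac{\alpha_{\F^k}(G_n)}{\alpha(G_n)}\ge\frac{n^{1-\varepsilon_n}}k,\qquad
\frac{\chi(G_n)}{\chi_{\F^k}(G_n)}\ge\frac{n^{1-\varepsilon_n}}k .
$$
\end{thm}
\begin{proof}
Write $d=d(n)$ and $s=s(n)$. Any $s$ vertices span an edge, so $\alpha(G_n)<s$ and $\chi(G_n)>n/s$.

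By heredity, $\F$ omits a graph with $f(n)$ vertices once $n$ is large. Then all $\F$-sets of $G_n$ have fewer than $s$ vertices, and all $\F^k$-sets have fewer than $ks$. The matrix $Z$ of Lemma~\ref{square} has entries at most one, so it is $(ks-1)$-light on $\F^k$. Lemmas~\ref{lightS} and~\ref{lightC} give
$$
\alpha_{\F^k}(G_n)\ge\frac n{2dks},\qquad \chi_{\F^k}(G_n)\le2dks .
$$
Both ratios are at least $n/(2ds^2k)$, and $2ds^2=n^{o(1)}$ does not depend on $\F$ or $k$.
\end{proof}

\begin{bem}
For Stable-Set this is sharp up to the factor $n^{\varepsilon_n}$. Splitting $V$ into $\lceil n/k\rceil$ sets of size at most $k$ shows that $\alpha_k(G)\le\lceil n/k\rceil\alpha(G)$ for every graph with $n$ vertices. In the worst case, $k$ structured subgraphs of any size thus achieve essentially the same as $k$ single vertices.
\end{bem}

\section{Summary and Conclusion}

We have studied how much the bounds of Schrijver and Szegedy can profit from exactness on a hereditary class of subgraphs. For tame classes the exponent of the gain is $0$, $1/3$ or $1/2$, and it can be read off from the class. The clique inequalities of Pucher and Rendl have exponent $1/3$. Up to a constant factor, they are on every graph as strong as any tame class with bounded stability number. They are incomparable with the exact subgraph hierarchy, and Theorem~\ref{compare} determines the extent of this in both directions. Large gains on particular graphs do not lead to a good approximation on all graphs: a gap of $n^{1-o(1)}$ remains for every hereditary class except the class of all graphs.

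Two questions are left open. By Remark~\ref{wild}, classes which are not tame can have exponents close to one, and we do not know which exponents occur for them. Also, Theorem~\ref{stable} uses only one Tur\'an-type inequality for each of $O(n)$ stable sets. It would be interesting to know whether such inequalities can be found efficiently and help in computations.

\end{document}
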